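# Pairwise interaction laws can imitate any symmetric collective motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction laws learned from data are usually validated by how well they reproduce trajectories. We ask which motions a distance-based model is unable to reproduce. For second order systems of $N\ge d+2$ identical agents in $\mathbb R^d$, released from rest, the only obstructions are symmetry and conservation of momentum. Any symmetric rule that assigns a continuous path to each initial configuration is approximated, uniformly in time and for most configurations, by one energy kernel and one alignment kernel. The kernels are smooth, compactly supported and independent of time, and no auxiliary agents or variables are used. Random rules are approximated in law. Consequently, without a prior bound on the kernels, no test based on noisy positions has nontrivial power against any symmetric alternative to the pairwise model.

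## 1 Introduction

Models of flocks, swarms and particle systems commonly assume that agents interact in pairs, with a strength that depends on distance. Lu, Zhong, Tang and Maggioni [1] showed that this assumption reduces inference to the estimation of functions of one variable. They also proposed using the trajectory error of the fitted model to accept or reject a class of models. Later work extended the theory to second order systems [2], sharpened the rates [3] and developed model selection [4]. Meanwhile, there is evidence that real groups do not always interact in pairs [5, 6].

What would a motion have to look like for no pairwise law to fit it? One expects most motions to qualify. A general law is a function of about $dN$ variables, while the second order model of [1] has two unknown functions of one variable. The guarantees in [1–3] do not address the question, since they assume that the data come from a pairwise law.

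We show that this count of variables is misleading. For positions of agents released from rest, the closure of the second order model consists of all motions that share its symmetries.

## 2 Second order systems and symmetric motions

We consider the homogeneous second order model of [1], with unit masses and no environment:

$$
\ddot x_i=\frac1N\sum_{j\ne i}\Big[\phi^E(|x_j-x_i|)(x_j-x_i)+\phi^A(|x_j-x_i|)(\dot x_j-\dot x_i)\Big].\tag{1}
$$

Here $\phi^E$ is the energy kernel and $\phi^A$ is the alignment kernel. The center of mass moves uniformly, and the motion relative to it again solves (1). We therefore work in
$$\mathbb V=\Big\{X\in(\mathbb R^d)^N:\sum_ix_i=0\Big\}.$$
The group $\mathcal G=O(d)\times S_N$ acts on $\mathbb V$ by isometries and preserves (1). Let $\mathcal C=C([0,T];\mathbb V)$, with the uniform norm $\|\cdot\|$.

The initial condition $(X_0,V_0)\in\mathbb V\times\mathbb V$ is random. We assume only that the law $\mu_0$ of $X_0$ has a density. It need not be invariant under $\mathcal G$.

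**Definition 2.1.** A *symmetric motion* is a Borel map $\Gamma$ from an invariant set of full $\mu_0$-measure to $\mathcal C$ such that
$$\Gamma(X)(0)=X,\qquad \Gamma(gX)=g\,\Gamma(X)\quad(g\in\mathcal G).$$
A *symmetric random motion* is a Markov kernel $\Pi(X,\cdot)$, concentrated on paths starting at $X$, such that $\Pi(gX,\cdot)=g_*\Pi(X,\cdot)$.

The paths need not solve any differential equation.

## 3 Approximation Theory

### 3.1 Universality

**Theorem 3.1.** *Let $N\ge d+2$. For every symmetric motion $\Gamma$ and every $\epsilon>0$ there are $\phi^E,\phi^A\in C_c^\infty([0,\infty))$ such that the solution of (1) satisfies*
$$\mathbb P\Big(\sup_{t\in[0,T]}|X(t)-\Gamma(X_0)(t)|>\epsilon\Big)<\epsilon .$$
*If $V_0=0$, the limits in probability of solutions of (1) are exactly the symmetric motions.*

**Corollary 3.2.** *Let $N\ge d+2$. For every symmetric random motion $\Pi$ there is a sequence of such kernels for which the law of $X(\cdot)$ on $\mathcal C$ converges weakly to $\int\Pi(X,\cdot)\,\mu_0(dX)$.*

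The closest universality results that we know use much more freedom.

- Agrachev and Letrouit [7] steer finitely many point clouds to prescribed endpoints by switching in time between generic many-body equivariant fields. They ask whether generic pairwise fields suffice. Our kernels are pairwise, radial and never switched, and they prescribe whole paths for a continuum of initial conditions. They are specially constructed, so that genericity question remains open.
- Tao [8] embeds a large class of flows into Newtonian dynamics, using an arbitrary potential on a space of higher dimension.
- Calleja-Solanas et al. [9] reproduce trajectories of certain higher-order Lotka–Volterra systems with pairwise models.

In spirit, Theorem 3.1 is a dynamical counterpart of Kolmogorov's superposition theorem [10], which we do not use.

### 3.2 Consequences for model selection

Suppose that the centered positions of $M$ independent trajectories are recorded at finitely many times, with independent Gaussian errors of any fixed positive variance.

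**Corollary 3.3.** *Let $N\ge d+2$. Suppose that a test rejects with probability at most $\alpha$ whenever the data come from (1) with smooth, compactly supported kernels. Then it rejects with probability at most $\alpha$ under every symmetric random motion with initial law $\mu_0$.*

This holds for every $M$ and every sampling schedule. It has the same form as the impossibility theorem of Shah and Peters for conditional independence [11]. It is consistent with [1], whose guarantees concern kernels with a fixed $C^1$ bound. A valid rejection of (1) from positions must rely on a restriction of that kind.

### 3.3 The construction

A finely corrugated potential first sends most initial configurations to one of finitely many equilibria. Each equilibrium is modified into two *gates*, which are saddle-node points that squeeze incoming trajectories onto one outgoing orbit.

On that orbit we place a *scatterer*: thin layers in the kernels, located at the distances of one configuration. A trajectory that crosses the layers one at a time leaves with its velocity unchanged. The intended trajectory meets them together and leaves with any velocity we choose (Lemma 7.2). It then slides to the next gate. The waiting times at the gates fix the timing.

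Placing features of a pair potential at the distances of a target configuration is a known way to design ground states; see Cohn and Kumar [12]. We also use a theorem of Boutin and Kemper [13], the commutator argument of Chow and Rashevskii, and center manifold theory [14]. Full proofs are in the Supplemental Information.

## 4 Examples

**Many-body laws.** Corollary 3.2 covers three-body alignment [5, 6], normalized alignment and nearest-neighbor rules. The law should be well posed and free of chirality, start from rest or from symmetrically distributed velocities, and be observed relative to its center of mass.

**Noise.** The law of $N$ independent Brownian motions started from $\mu_0$, viewed from their center of mass, is a weak limit of laws of the deterministic system (1).

**Two agents.** The theorem fails for $N=2$, so its threshold is sharp for $d=1$. From rest, $x=x_1-x_2$ stays on a line, and $(x,\dot x)$ solves a planar autonomous system. Successive crossings of a transversal half-line $\{x=b,\ \dot x>0\}$ are monotone, and hence so are the heights of successive excursions above $b$. A motion in which $|x|/|x(0)|$ is piecewise linear through the values $1,4,1,3,1,4,1$ therefore cannot be approximated.

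## 5 Discussion and Conclusion

A good fit to positions, even on new initial conditions, does not by itself support the pairwise hypothesis. It does so only together with a bound on the complexity of the kernels.

The result has limits. We do not estimate how fast the kernels grow as $\epsilon\to0$, and $\phi^A$ is allowed to change sign. Instantaneous velocities are not approximated, although finite differences at any fixed time step are. The target may depend on $X_0$ but not on the model's initial velocity. The range $3\le N\le d+1$, the case $\phi^A=0$, and the closure of the first order model remain open.

# Supplemental Information (SI)

## 6 Preliminaries

An *edge* is a pair $e=\{i,j\}$ with $i<j$. For $W\in\mathbb V$ put $W_e=w_i-w_j$. Let $D_eW$ have entry $W_e$ at $i$, entry $-W_e$ at $j$, and zeros elsewhere. Put
$$r_e=|X_e|,\qquad n_e=X_e/r_e,\qquad R_e=\nabla r_e=D_eX/r_e .$$
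With $f(r)=r\phi^E(r)/N$ and $a=\phi^A/N$, system (1) reads
$$\ddot X=-\sum_e\big[f(r_e)R_e+a(r_e)D_e\dot X\big].\tag{2}$$
We take $f\in C_c^\infty(0,\infty)$. The trajectories that we follow stay in a fixed bounded set, so $a$ can be cut off at large distances at the end.

Since $\sum_eD_e=NI$ on $\mathbb V$, the choice $a\equiv\gamma/N$ gives
$$\ddot X=-\nabla U(X)-\gamma\dot X,\qquad U=\sum_e\Phi(r_e),\quad\Phi'=f.\tag{3}$$
Along (3), the energy $\mathcal E=\frac12|\dot X|^2+U$ and the angular momentum $J=\sum_i x_i\wedge\dot x_i$ satisfy $\dot{\mathcal E}=-\gamma|\dot X|^2$ and $\dot J=-\gamma J$.

There is an open invariant set $\mathbb V^\circ\subset\mathbb V$ of full measure on which:

- **(G1)** any $d+1$ agents are affinely independent;
- **(G2)** all distances are distinct, and no two adjacent edges are orthogonal;
- **(G3)** the unlabeled list of distances determines the configuration up to $\mathcal G$.

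Indeed, by [13, Theorem 1.6], when $N\ge d+2$ property (G3) holds off the zero set of a nonzero polynomial. The group acts freely on $\mathbb V^\circ$. We call $\mathbb V^\circ/\mathcal G$ the *shape space* and $(\mathbb V^\circ\times\mathbb V)/\mathcal G$ the *reduced phase space*. A vector is *horizontal* if it lies in the span of the $R_e$.

We use two standard consequences of (G1).

- **(R1)** The $R_e$ joining any $d+2$ agents satisfy exactly one linear relation up to scale, and it involves all these edges. Its coefficients are $\lambda_i\lambda_jr_{ij}$, where $(\lambda_i)$ is the affine dependence of the agents.
- **(R2)** If $\langle R_e,W\rangle=0$ for all edges with at most one exception, then $w_i=\Omega x_i$ for a skew matrix $\Omega$. Here (R1) removes the exception, and the complete graph is infinitesimally rigid.

## 7 Scatterers

A *layer* is a pair $p,q\in C_c^\infty(\mathbb R)$ with disjoint supports. It is *$c$-weak* if $4|p|<c^2$ and $2|q|<c$. To *insert* it at level $\ell>0$ with width $w$ means to subtract $w^{-1}p'((r-\ell)/w)$ from $f$ and $w^{-1}q'((r-\ell)/w)$ from $a$.

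Fix a configuration $Q$ and freeze $R_e=R_e(Q)$. Thin layers are described by the system
$$\ddot Y=\sum_e\big[p_e'(\xi_e)R_e+q_e'(\xi_e)D_e\dot Y\big],\qquad \xi_e=\langle R_e,Y\rangle.\tag{4}$$
Write $V=\dot Y$ and $u_e=\langle R_e,V\rangle=\dot\xi_e$. Call $V$ *regular* if every $u_e\neq0$.

**Lemma 7.1.** *Suppose that only the edge $e$ carries a layer, and that it is $c$-weak. A solution of (4) that arrives with $|u_e|\ge c$ crosses the layer and leaves with its original velocity.*

*Proof.* We have $\dot u_e=2p'+2q'u_e$. Where only $p$ varies, $u_e^2-4p$ is constant and $V$ changes along $R_e$. Where only $q$ varies, $u_e-2q$ is constant, $V_e$ is multiplied by a scalar, and $V-\frac12D_eV$ is constant. In both cases $u_e$ does not vanish, and $V$ is restored when $u_e$ is. Since the supports are disjoint, the crossing consists of finitely many such stretches, with $p=q=0$ at their ends. ∎

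**Lemma 7.2.** *Let $Q\in\mathbb V^\circ$, let $V^-$ and $V^+$ be regular, and let $c>0$. There are $c$-weak layers for which (4) has a solution with $Y(t)=tV^-$ for $t\ll0$ and $\dot Y(t)=V^+$ for $t\gg0$.*

*Proof. Step 1: changing at most one sign.* Let $O\subset\mathbb V$ be a connected open set on which $u_e\ne0$ for all edges except possibly one. Call the other edges *available*. We join any two velocities in $O$ using layers on available edges only.

On $O$, consider the vector fields
$$A_e(V)=R_e/u_e,\qquad B_e(V)=D_eV/u_e .$$
While the velocity is in $O$, each available $\xi_e$ is strictly monotone in time. Let $p_e$ change by $h$ over an interval just ahead of the current value of $\xi_e$, with all other functions constant on the ranges swept meanwhile. Then $dV=A_e(V)\,dp_e$, so the velocity moves by the time-$h$ flow of $A_e$. Changing $q_e$ gives the flow of $B_e$ in the same way.

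For distinct available edges $e,e'$, change successively $p_e$ by $h$, $p_{e'}$ by $h'$, $p_e$ by $-h$, and $p_{e'}$ by $-h'$. This produces the commutator of the flows of $A_e$ and $A_{e'}$, and leaves one bump in each function. Using $q_{e'}$ in place of $p_{e'}$ gives the commutator of $A_e$ and $B_{e'}$.

By monotonicity, successive commutators leave bumps with disjoint supports on each edge. So any finite product of small commutators and their inverses is realized by $c$-weak layers. If the corresponding brackets span $\mathbb V$ everywhere in $O$, the usual Chow–Rashevskii argument shows that the orbits of these products are open. Then $O$ is a single orbit.

The brackets are
$$
\begin{aligned}
u_eu_{e'}[A_e,A_{e'}]&=\langle R_e,R_{e'}\rangle(A_e-A_{e'}),\\
u_eu_{e'}[A_e,B_{e'}]&=D_{e'}R_e-\langle R_e,R_{e'}\rangle B_{e'}+\langle R_e,D_{e'}V\rangle A_e .
\end{aligned}
$$
Let $W$ be orthogonal to all of them. The available edges form a connected graph. So by (G2) and the first formula, $\langle W,A_e\rangle$ has the same value $\alpha$ on all of them. By (R2), $W=\alpha V+\Omega Q$ with $\Omega$ skew.

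Fix an available $e'$ and put $\alpha'=\langle W,B_{e'}\rangle=W_{e'}\cdot V_{e'}/u_{e'}$. The second formula says that
$$W_{e'}+\alpha V_{e'}-\alpha'n_{e'}\in\mathbb R^d$$
is orthogonal to $n_e$ for every available $e$ adjacent to $e'$. At one endpoint of $e'$, all the $N-2\ge d$ other edges are available, and their directions span $\mathbb R^d$ by (G1). So this vector vanishes.

Its scalar product with $V_{e'}$ is $\alpha|V_{e'}|^2$, whence $\alpha=0$. Now $W_{e'}=\Omega Q_{e'}$ is both parallel and orthogonal to $n_{e'}$, so it vanishes. This holds for every available edge, and therefore $W=0$.

*Step 2: concatenation.* The distinct hyperplanes $\{u_e=0\}$ cut $\mathbb V$ into chambers. Choose regular velocities $V^0=V^-,V^1,\dots,V^n=V^+$ such that consecutive ones lie in equal or adjacent chambers. Step 1 applies to each consecutive pair.

Form a polygon with vertices $y^1,\dots,y^n$, sides $y^{k+1}-y^k=V^k$, and end rays in the directions $V^-$ and $V^+$. Let $H_{e,k}=\{\xi_e=\xi_e(y^k)\}$. After a small perturbation of the vertices, which keeps $V^\pm$ fixed, we may assume that:

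- the numbers $\xi_e(y^k)$, $1\le k\le n$, are distinct for each $e$;
- away from its vertices, the polygon meets these hyperplanes one at a time.

For the second property, note that a side or ray meets the hyperplanes of its own endpoints only there. Suppose it meets $H_{e,k}\cap H_{e',k'}$ elsewhere, with $e\neq e'$. Move $y^k$ in a direction that changes $\xi_e$ but not $\xi_{e'}$. This leaves that side or ray in place and destroys the coincidence.

Decrease $c$ below all $|u_e(V^k)|$. For each $k$, take layers from Step 1 that turn the line $tV^{k-1}$ into a line with velocity $V^k$. Shrink them by a small factor $\omega$. Velocities are unaffected, since $\omega Y(t/\omega)$ solves the shrunken system.

Passing through one of these groups of layers as intended displaces the outgoing line by $\omega$ times a fixed vector. So does crossing a single layer of another group, which preserves the velocity by Lemma 7.1. These vectors do not depend on where the groups are centered.

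Center the $k$-th group at $y^k$ plus the sum of all displacements that precede the $k$-th vertex along the polygon. For small $\omega$, the encounters do not overlap and occur in the same order as on the polygon. Hence the solution enters every group exactly as required. Layers on the same edge have disjoint supports, so their sum is $c$-weak. A translation completes the proof. ∎

**Lemma 7.3.** *Insert $c$-weak layers of width $w$ at finitely many levels in (3), and let $w\to0$.*

*(a) Suppose that a solution of (3) on a compact time interval meets the levels only at interior times, one edge at a time, and with $|\dot r_e|>c$. Modified solutions whose initial states converge to its initial state converge to it uniformly in position, and their final states converge.*

*(b) Suppose that a solution of (3) first meets a level in the state $(Q,V^-)$, and that each $r_e(Q)$ is a level carrying the layer of Lemma 7.2. Then the modified solution with the same initial state converges, for a short time afterwards and in the sense of (a), to the solution of (3) launched from $(Q,V^+)$.*

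*Proof.* Near an encounter at a point $Q$ and time $t_0$, write $X(t)=Q+wY((t-t_0)/w)$. The equation for $Y$ converges to (4) in $C^1$ on bounded sets.

In (a), center this rescaling at the point where the modified solution enters the layer. By Lemma 7.1 the crossing takes time $O(w)$ and changes the velocity by $o(1)$. Between the finitely many crossings, use continuous dependence.

In (b), the two solutions agree until time $t_0-Cw$, where the rescaled state converges to $(-CV^-,V^-)$. For large fixed $C$, Lemma 7.2 shows that at time $t_0+Cw$ the position is $Q+O(w)$ and the velocity is $V^++o(1)$. Every distance has then left its layer and is moving away from it. ∎

## 8 Gates

Let $P\in\mathbb V^\circ$ be a *sink*, meaning a nondegenerate local minimum of $U$ on shape space. Let $\mathsf H_P$ be the Hessian of $U$ on horizontal vectors. Fix an edge $e_0$ and put $z=r_{e_0}-r_{e_0}(P)$.

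By the Morse lemma with a parameter, there are local coordinates $(z,z')$ on shape space with
$$U=H(z)+|z'|^2,\qquad H'(0)=0,\quad H''(0)>0 .$$
The curve $\{z'=0\}$ is the *valley*. Its tangent at $P$ is $\mathsf H_P^{-1}R_{e_0}$.

The distances of $P$ are distinct. So changing $f$ on a short interval around $r_{e_0}(P)$ replaces $H'$ by a function $h$ of our choice, and changes nothing else near $P$. Below, $h-H'$ is always small in the uniform norm and bounded in $C^1$.

**Lemma 8.1 (no drift).** *Given $\gamma$, $\eta>0$ and the $C^1$ bound, there are neighborhoods $\mathcal N_P'\subset\mathcal N_P$ of $(P,0)$ in reduced phase space with the following properties, provided $\|h-H'\|_\infty$ is small. Solutions of (3) starting in $\mathcal N_P'$ stay in $\mathcal N_P$. A solution moves by less than $\eta$ in $\mathbb V$ during any time interval spent in $\mathcal N_P$.*

*Proof.* The first assertion follows from the decrease of energy. For the second, only rotation needs to be controlled.

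Choose a local section $\varsigma$ over shape space whose differential is horizontal at all points of the valley. It is obtained by horizontal lifting, first along the valley and then radially in $z'$. Write $X=g\,\varsigma(z,z')$. The vertical part of $\dot X$ is $O(|J|)$, so
$$|\dot g|\le C\big(|J|+|z'||\dot X|\big)\le C\big(|J|+|\nabla U||\dot X|\big).$$
We have $\int|J|\le|J(0)|/\gamma$ and $\gamma\int|\dot X|^2\le\operatorname{osc}\mathcal E$. Integrating $\frac{d}{dt}\langle\nabla U,\dot X\rangle$ gives
$$\int|\nabla U|^2\le\|\nabla^2U\|_\infty\int|\dot X|^2+\gamma\operatorname{osc}U+2\sup|\nabla U||\dot X| .$$
All these quantities are small on a small neighborhood, whatever the length of the time interval. ∎

Use coordinates $y=(z,\zeta)$ on reduced phase space, where $\zeta$ consists of $z'$ and the velocity. Then (3) takes the form
$$\dot z=\mathsf a(y)\zeta,\qquad \dot\zeta=\mathsf B(y)\zeta+h(z)\mathsf b(y),$$
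with smooth coefficients independent of $h$. At a point of the valley where $h=h'=0$, the linearization is a damped oscillator whose stiffness is nonnegative with a one-dimensional kernel, together with $\dot J=-\gamma J$. Hence all eigenvalues of $\mathsf B$ there have negative real part.

Suppose $h$ depends smoothly on a small parameter $\pi$, and $h=\partial_zh=0$ at $(z,\pi)=(z_0,0)$. The center manifold theorem with asymptotic phase [14, Chapter 6] gives the following, after the vector field is modified outside a fixed neighborhood of $(z_0,0)$. There is an invariant curve $\zeta=\psi(z;\pi)$, of class $C^2$ in $(z,\pi)$, with $\partial_z\psi(z_0;0)=0$. Every solution $y$ has a *shadow* $\bar y$ on this curve satisfying
$$|y(t)-\bar y(t)|\le Ce^{-t/C}\,|\zeta(0)-\psi(z(0);\pi)|.\tag{5}$$

Invariance of the curve gives $\psi=-(\mathsf B-\partial_z\psi\,\mathsf a)^{-1}\mathsf b\,h$. So near $z_0$ the motion on it is
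$$\dot z=-m(z;\pi)\,h(z;\pi),\tag{6}$$
with $m$ continuous and $m(z_0;0)=\mathsf a\mathsf B^{-1}\mathsf b$.

This number is positive. For $h=z-z_0$ the equilibrium is a nondegenerate minimum of $U$, so it is linearly stable. The determinant of its linearization is $-\mathsf a\mathsf B^{-1}\mathsf b\,\det\mathsf B$, and this must have the sign opposite to $\det\mathsf B$.

A *gate* is an equilibrium $G=(z_G,0)$ at which $h$ has a zero of order exactly two. By (6), it attracts from one side at rate $1/t$ and has one *outgoing orbit* on the other side. A state is *captured* by $G$ if its orbit converges to $G$, but not exponentially fast. Equivalently, its shadow lies on the attracting side. To *open* the gate by $\nu>0$, add to $h$ the product of $\nu$ and a fixed narrow bump. The bump equals $\pm1$ near $z_G$, with the sign that $h$ has there.

**Lemma 8.2.** *Capture is an open condition. Moreover, there is $c_G>0$ with the following property. Let $y_n\to y$, where $y$ is captured by $G$, and open the gate by $\nu_n\to0$. Fix a point of the outgoing orbit close to $G$. Then the orbits of $y_n$ pass within $o(1)$ of that point at times $(c_G+o(1))\nu_n^{-1/2}$. Until then they stay within $o(1)$ of the union of the orbit of $y$ and the outgoing arc.*

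*Proof.* At a late time $t_0$, the orbit of $y$ lies at distance of order $1/t_0$ from $G$, on the attracting side, and exponentially close to the invariant curve. The same holds for nearby states and small $\nu$. By (5), their shadows start on the attracting side. For $\nu=0$ this proves openness.

For $\nu>0$, by (6) the shadow passes the gate monotonically in time
$$\int\frac{dz}{m(z;\nu)\,(|h(z)|+\nu)}+O(1)\sim\frac{\pi}{m(z_G;0)\sqrt{\nu\,|h''(z_G)|/2}},$$
where $\pi$ in the numerator is the usual constant. The remaining assertions follow from (5), since $t_0$ can be arbitrarily large. ∎

The proof is local at $G$. It allows other changes of the kernels away from the distances of $G$, whether fixed or tending to zero with $\nu$.

To create gates, let $0\le\chi\le1$ be smooth, supported in $[-2,2]$, and equal to $1$ exactly on $[-1,1]$. For small $\rho$ and $z_*\in(-\rho,\rho)$, put
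$$
\begin{aligned}
h_0(z)&=\big(1-\chi(z/\rho)\big)H'(z),\\
h_{\kappa,s}(z)&=h_0(z)+\kappa\,\chi(z/\rho)\,(z-z_*)\big((z-z_*)^2-s^2\big)^2 .
\end{aligned}\tag{7}
$$
The function $h_0-H'$ is $O(\rho)$ uniformly and $O(1)$ in $C^1$. The zero set of $h_0$ is $[-\rho,\rho]$. For small $\kappa,s>0$, the zeros of $h_{\kappa,s}$ are $z_*$ and the two gates $z_*\pm s$, which attract from the outside.

**Lemma 8.3.** *Suppose that, for $h=h_0$, the orbit of a state $y$ enters $\mathcal N_P'$ and does not converge to $(z_*,0)$. Then there is a neighborhood of $y$ whose states, for all small $\kappa,s>0$, are captured by one of the two gates.*

*Proof.* By LaSalle's principle, $\zeta\to0$ and the energy tends to its local minimum. There is $\beta>0$ such that $|z-z_*|>\beta$ at arbitrarily late times. Take $\beta$ so small that (5) and (6) apply on $\{|z-z_*|\le2\beta,\ |\zeta|\le\beta\}$, with parameters $(\kappa,s)$.

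Choose such a late time at which the energy is extremely close to its minimum. Both properties persist for nearby states and small $\kappa$. From then on, $|\zeta|$ stays much smaller than $\beta$.

For $\kappa>0$ and $0<s<\beta/2$, LaSalle's principle shows that the orbit converges to one of the three equilibria. So there is a last time at which $|z-z_*|=\beta$. By (5), its shadow from that time starts at distance greater than $\beta/2$ from $z_*$. By (6), the shadow converges to the nearer gate from the attracting side. ∎

## 9 Proof of Theorem 3.1

We prove the bound with $C\epsilon$ in place of $\epsilon$. In this section $C$ denotes absolute constants. The parameters are chosen in the order $\epsilon,\eta,\delta,\gamma,\rho,(\kappa,s),c,w,\Lambda$.

### 9.1 Discretizing the motion

By Lusin's theorem, $\Gamma$ is continuous on a compact set $K_0\subset\mathbb V^\circ$ with $\mu_0(K_0)>1-\epsilon$. By equivariance and compactness of $\mathcal G$, we may take $K_0$ invariant. Choose $\sigma\le\epsilon$ such that $\|\Gamma(X)-\Gamma(X')\|\le\epsilon$ whenever $X,X'\in K_0$ and $|X-X'|\le2\sigma$.

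Let $Y^1,\dots,Y^n$ be a $\sigma$-net of $K_0$. Choose $\tau=T/L$ such that each $\Gamma(Y^k)$ varies by at most $\epsilon$ on intervals of length $2\tau$. For $1\le l\le L$, choose *waypoints* $Z_l^k\in\mathbb V^\circ$ in distinct $\mathcal G$-orbits, with
$$|Z_l^k-\Gamma(Y^k)(l\tau)|\le\epsilon .$$
Orbits are null sets. So there is a compact invariant $K\subset K_0$ that avoids the orbits of the waypoints and has $\mu_0(K)>1-2\epsilon$. Let $\eta>0$ be small in terms of these choices.

### 9.2 Traps

Fix a small $\theta>0$. Choose a smooth 1-periodic function $\Psi\ge0$ such that $\Psi''\ge1$ on $|x|\le\frac12-\theta$ and
$$\Psi\big(\pm(\tfrac12-\theta)\big)>1+N^2\max_{|x|\le1/2-2\theta}\Psi(x).$$
For example, extend $\cosh(bx)$ from that interval, with $b$ large. Put $\Phi(r)=\delta^2\Psi((r-o)/\delta)$, multiplied by a fixed cutoff in $C_c^\infty(0,\infty)$. The cutoff equals $1$ near all distances occurring in $K$ and in the waypoints.

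Call $X$ *central* if every $r_e(X)$ is within $(\frac12-2\theta)\delta$ of the grid $o+\delta\mathbb Z$. For $o$ uniform in $[0,\delta]$, a given $X$ fails to be central with probability at most $4N^2\theta$. Thus, for $\theta$ small independently of $\delta$, some offset $o$ makes all waypoints central and makes the noncentral set have measure less than $\epsilon$. Replace $K$ by its central part, so that $\mu_0(K)>1-3\epsilon$.

Let $X$ lie in $K$ or in the orbit of a waypoint. Its *cell* is the set of configurations for which every $r_e$ is within $(\frac12-\theta)\delta$ of the grid point nearest to $r_e(X)$. On the boundary of the cell, $U>U(X)+\delta^2$. So solutions of (3) that start near $X$ with small velocity remain in the cell.

Labeled distances determine a configuration up to $O(d)$. By compactness, for small $\delta$:

- each cell lies within $\eta$ of $O(d)X$;
- all cells lie in a compact subset of $\mathbb V^\circ$ independent of $\delta$;
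- cells belonging to different waypoint orbits are disjoint from one another and from the cells of $K$.

In a cell, $\nabla^2U=\sum_e\Phi''(r_e)R_e\otimes R_e+O(\delta)$. Hence there are constants $0<\lambda\le\bar\lambda$, independent of $\delta$, such that
$$\langle W,\nabla^2U\,W\rangle\ge\lambda|W|^2\quad\text{in cells, for horizontal }W,\tag{8}$$
while $\|\nabla^2U\|\le\bar\lambda$ and $|\nabla U|=O(\delta)$ everywhere.

Thus all critical points in cells are sinks, and there are finitely many modulo $\mathcal G$. Under small $C^1$ perturbations of $f$ they persist, no new ones appear in the cells, and the estimates above remain valid with slightly changed constants.

### 9.3 Separating the sinks

Put $b_{ee'}(P)=\langle R_e,\mathsf H_P^{-1}R_{e'}\rangle$. By a small $C^1$ perturbation of $f$, we arrange that:

- **(S1)** all $b_{ee'}(P)$ are nonzero;
- **(S2)** sinks in different orbits have no distance in common.

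For (S1), choose a small perturbation that maximizes the total number of nonzero entries. Changing the slope of $f$ at $r_{e'}(P)$, with its value there fixed, changes $b_{ee''}(P)$ at the rate $-b_{ee'}b_{e'e''}$. By maximality, the relation $b_{ee'}\ne0$ is therefore transitive. It is also reflexive and symmetric.

Its classes span subspaces that are mutually orthogonal for $\mathsf H_P^{-1}$. So any linear relation among the $R_e$ splits over the classes. By (R1), all edges joining any $d+2$ agents lie in one class. Hence there is only one class.

For (S2), suppose that $r_e(P)$ is also a distance of a sink $P'$ in another orbit. By (G2) and (G3), some $r_{e'}(P)$ is not a distance of $P'$. Changing the value of $f$ near $r_{e'}(P)$ leaves $P'$ fixed and moves $r_e(P)$ at the rate $-b_{ee'}(P)\ne0$. Finitely many such changes give (S2) and preserve (S1).

Now choose one representative $P$ of each orbit of sinks, and give it a label $(k,l)$. We call $l$ its *stage*.

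- A sink belonging to the cell of $Z_l^k$ gets label $(k,l)$, with $|P-Z_l^k|\le\eta$.
- A sink belonging to a cell of $K$ gets a label $(k,0)$ such that $|P-Y^k|\le\sigma+\eta$.

For $l<L$, its *target* is $Z=Z_{l+1}^k$. Note that $|P-Z|\le C\epsilon$.

### 9.4 Damping

For large $\gamma$, system (3) has two properties.

1. The solution from $(X_0,0)$, with $X_0\in K$, converges to a sink of stage $0$ and moves by less than $\eta$.
2. The *shot* from $(P,\gamma(Z-P))$ stays within $\eta$ of the segment $[P,Z]$. It converges to a sink in the cell of $Z$, at a point within $\eta$ of $Z$.

To prove this, put $F=\nabla U$, which is horizontal. Then
$$\dot F=-\gamma^{-1}\nabla^2U\,(F+\ddot X),\qquad \dddot X=-\dot F-\gamma\ddot X .$$
With $\vartheta=\lambda/(2\bar\lambda)$ and $\gamma$ large, (8) gives, inside a cell,
$$\frac d{dt}\big(|F|+\vartheta|\ddot X|\big)\le-\frac\lambda{2\gamma}\big(|F|+|\ddot X|\big)\le-\frac\lambda2|\dot X| .$$
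So a solution trapped in a cell converges to a sink, along a path of length at most $\frac2\lambda\big(|F(0)|+\vartheta|\ddot X(0)|\big)$. From rest this is $O(\delta)$, which proves the first property.

For a shot and $0\le t\le1$,
$$X(t)=Z+e^{-\gamma t}(P-Z)+O(\delta/\gamma),\qquad \dot X(t)=\gamma e^{-\gamma t}(Z-P)+O(\delta/\gamma).$$
For large $\gamma$, the solution at time $1$ is trapped in the cell of $Z$ and has $|\ddot X|=O(\delta)$. This proves the second property.

We also take $\gamma$ so large that
$$\|\nabla^2U\|<\gamma^2/4\tag{9}$$
will remain true after the modifications (7). This is possible because they are bounded in $C^1$, uniformly in $\rho$, once $\kappa$ is small.

### 9.5 Placing the gates

At every sink replace $H'$ by $h_0$. By (S2), these changes are independent when $\rho$ is small. By compactness, continuous dependence and Lemma 8.1, the trajectories of §9.4 still enter the neighborhoods $\mathcal N'$ of sinks in the same cells. They obey the same displacement bounds for all time, with $C\eta$ in place of $\eta$. This remains true if the launch states are moved by $O(\rho)$, or if the $\kappa$-term in (7) is added with $\kappa$ small.

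Choose the points $z_*$ stage by stage. Let $P_*$ denote the corresponding point of the valley, represented near $P$.

- At stage $0$, require that the set of $X_0\in K$ whose solution from rest converges to $(z_*,0)$ has measure zero. These sets are disjoint for different $z_*$, so only countably many values are excluded.
- At a later stage, require that none of the shots from the states $(P_*,\gamma(Z-P))$ of the preceding stage converges to $(z_*,0)$. Only finitely many values are excluded.

Now replace $h_0$ by $h_{\kappa,s}$. By Lemma 8.3, for small $\kappa,s>0$, a subset of $K$ of measure greater than $1-3\epsilon$ is captured from rest by gates of stage $0$. Each state $(P_*,\gamma(Z-P))$ also has a neighborhood $\mathcal U_P$, independent of small $\kappa$ and $s$, that is captured by gates in the cell of $Z$. Take $s$ so small that the positions of both gates of $P$, paired with the velocity $\gamma(Z-P)$, lie in $\mathcal U_P$.

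By (S1), every distance has nonzero derivative along the valley. Together with (G2) and (S2), this shows that the distances of all gates are distinct. Each outgoing orbit is tangent to the valley at its gate, so it has all $\dot r_e\ne0$ near the gate.

For each gate of stage less than $L$, choose a state $(Q,V^-)$ on its outgoing orbit, with $Q$ represented near $P$. We call $Q$ its *site*. Take it so close to the gate that:

- $(Q,\gamma(Z-P))\in\mathcal U_P$;
- all $\dot r_e\ne0$ on the arc from the gate to $Q$;
- the closed intervals swept by the distances along all these arcs are pairwise disjoint and contain no distance of another gate.

The distances of the sites will be our levels. No gate lies on a level, and each outgoing orbit first meets a level at its own site.

### 9.6 Inserting the scatterers

We first show that almost all trajectories of (3) cross the levels transversally and one edge at a time. If $W$ solves the linearization of (3), then $\widetilde W=e^{\gamma t/2}W$ satisfies
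$$\ddot{\widetilde W}=(\gamma^2/4-\nabla^2U)\widetilde W .$$
By (9), $|\widetilde W|^2$ is convex. Its initial derivative is nonnegative if $W(0)=0$ or $\dot W(0)=0$. In either case, a nonzero solution does not vanish for $t>0$.

Therefore, for $t>0$, the position $X(t)$ is a local diffeomorphism of the initial position when starting from rest. It is also a local diffeomorphism of the initial velocity when starting from a fixed point.

Apply parametric transversality to the hypersurfaces $\{r_e=\ell\}$ and to the codimension-two submanifolds $\{r_e=\ell,\ r_{e'}=\ell'\}$, $e\ne e'$. The crossing property follows for almost every $X_0$ released from rest. For each site it follows for almost every launch velocity, at all $t>0$.

For each site, choose such a launch velocity $V^+$, regular and with $(Q,V^+)\in\mathcal U_P$. A captured trajectory with the crossing property has finitely many crossings, since its gate lies on no level. So we can choose $c>0$ below the crossing speeds of all these shots, and below those of the trajectories from a subset of $K$ of measure greater than $1-3\epsilon$.

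At each site, insert the $c$-weak layers of Lemma 7.2 that turn $V^-$ into $V^+$. Apply Lemma 7.3 up to a time after which the trajectory, and all nearby ones, remain in a neighborhood of the gate free of levels. Capture is open, and Lemma 8.1 applies in that neighborhood. Hence we may fix $w$ so small that the resulting system (2) satisfies:

- **(A)** There is $K'\subset K$, with $\mu_0(K')>1-3\epsilon$, such that every solution from rest at $X_0\in K'$ is captured by a gate of stage $0$ and moves by at most $C\eta$.
- **(B)** For a gate with label $(k,l)$, $l<L$, the outgoing orbit through its site stays within $C\eta$ of $[P,Z_{l+1}^k]$. It is captured by a gate with label $(k,l+1)$, at a point within $C\eta$ of $Z_{l+1}^k$.

For (A), the conclusion holds at each admissible $X_0$ for all small $w$, and we use continuity of measure. By symmetry, (B) also holds for every image of the orbit under $\mathcal G$.

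### 9.7 Timing

Open every gate $G$ of stage less than $L$ by
$$\nu_G=\big(c_G/(\Lambda\tau)\big)^2 .$$
Then replace $(f,a)$ by $(\Lambda^2f,\Lambda a)$, which speeds up all trajectories by the factor $\Lambda$. These are the final kernels.

Fix $X_0\in K'$ and any $V_0$, and let $\Lambda\to\infty$. Before the speed-up, the initial state is $(X_0,V_0/\Lambda)$, which tends to the captured state $(X_0,0)$.

By Lemma 8.2, the trajectory leaves its gate after time $\Lambda\tau(1+o(1))$, asymptotically along the outgoing orbit. By continuous dependence and (B), a bounded time later its reduced state converges to one captured by the next gate. We can therefore repeat the argument through all stages.

After the speed-up, the trajectory leaves stage $l$ at time $(l+1)\tau+o(1)$. It does so at a position $g_lQ+o(1)$, where $g_l\in\mathcal G$ and $Q$ is the relevant site. The index $k$ is the same at every stage. By Lemma 8.1, the trajectory moves by at most $C\eta$ while it waits at a gate.

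It remains to compare the $g_l$. By (A), $|X_0-g_0Y^k|\le\sigma+C\eta\le2\sigma$. Therefore
$$\|\Gamma(X_0)-g_0\Gamma(Y^k)\|\le\epsilon .$$
By (B), for $1\le l<L$,
$$|g_lZ_l^k-g_{l-1}Z_l^k|\le C\eta .$$
The compact group $\mathcal G$ acts freely at the finitely many waypoints. So if $\eta$ was chosen small enough, $g_{l-1}^{-1}g_l$ moves each waypoint by at most $\epsilon/L$. Consequently $|g_lZ-g_0Z|\le\epsilon$ for all $l$ and all waypoints $Z$.

Between times $l\tau+o(1)$ and $(l+1)\tau+o(1)$, the trajectory is thus within $C\epsilon$ of $g_0\Gamma(Y^k)(l\tau)$. Hence
$$\|X-\Gamma(X_0)\|\le C\epsilon$$
for all sufficiently large $\Lambda$. This holds for every $X_0\in K'$ and every $V_0$. By continuity of measure, one value of $\Lambda$ works with probability greater than $1-3\epsilon$. This proves the approximation statement.

Conversely, if $V_0=0$, the solution map of (1) is a symmetric motion. A sequence of such maps that converges in probability has a subsequence that converges almost surely. The set where this subsequence converges is invariant, and the limit there is a symmetric motion. ∎

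## 10 Proofs of the corollaries

**Proof of Corollary 3.2.** Choose a Borel cross-section $\Sigma$ of the free action on $\mathbb V^\circ$. Write $X_0=g\bar X$ with $\bar X\in\Sigma$. The law $\bar\mu$ of $\bar X$ has no atoms. Let $\widetilde\Pi(\bar X,\cdot)$ be the law of the path minus its starting point under $\Pi(\bar X,\cdot)$. It lives on the separable Banach space $\mathcal C_0$ of paths starting at $0$.

Over an atomless standard probability space, maps are dense among Young measures [15, Chapter 2]. That is, there are Borel maps $\Delta_n:\Sigma\to\mathcal C_0$ such that
$$\int F(\bar X,\Delta_n(\bar X))\,d\bar\mu\longrightarrow\iint F(\bar X,\Delta)\,\widetilde\Pi(\bar X,d\Delta)\,d\bar\mu$$
for every bounded $F$ that is measurable in the first variable and continuous in the second.

Define symmetric motions by $\Gamma_n(g\bar X)=g(\bar X+\Delta_n(\bar X))$. Given a bounded continuous $\varphi$ on $\mathcal C$, take
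$$F(\bar X,\Delta)=\mathbb E\big[\varphi(g(\bar X+\Delta))\,\big|\,\bar X\big].$$
By equivariance of $\Pi$, the law of $\Gamma_n(X_0)$ converges weakly to the required law. Apply Theorem 3.1 to $\Gamma_n$ with $\epsilon=1/n$. ∎

**Proof of Corollary 3.3.** A Gaussian law depends continuously on its mean in total variation. So the conditional probability of rejection, given the $M$ paths, is a bounded continuous function on $\mathcal C^M$. Along the sequence of Corollary 3.2, the product laws converge weakly. The rejection probabilities therefore converge, and their limit is at most $\alpha$. ∎
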